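# WHEN ONE BATCH IS ENOUGH: THE DIMENSION-INSENSITIVE GEOMETRIES OF NONCONVEX STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linesearch methods with common random numbers keep a batch for one backtracking loop and then discard it. We ask in which norms a single batch, of size polylogarithmic in the dimension $d$, can replace a smooth nonconvex expectation for an entire run, and we answer this for all norms. Let $\nu$ be the least integer such that a polytope with at most $e^\nu$ vertices approximates the unit ball within a factor $\sqrt\nu$. Up to powers of $\log d$, the batch size that makes the sampled gradient uniformly $\varepsilon$-accurate on a ball lies between $\nu\varepsilon^{-2}$ and $\nu^2\varepsilon^{-2}$ for small $\varepsilon$. Both ends occur. Polylogarithmic batches therefore work exactly when the norm is close to a quotient of an $\ell_1$ space of quasi-polynomial dimension. In every other geometry, exact batch minimizers can fail to be stationary, and no estimator finds a near-optimal point from so few samples. For $\ell_1$ we determine the uniform error up to absolute constants. On bounded $\ell_1$ problems, a single-batch proximal linesearch needs $\mathcal O(\varepsilon^{-2}\log^2d)$ samples, against $\widetilde{\mathcal O}(\varepsilon^{-3})$ for variance reduction.

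## 1 INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+r(x),\qquad f(x):=\mathbb E[F(x,\xi)].\tag{1}$$

Each loss $F(\cdot,\xi)$ is smooth in a given norm and need not be convex. The function $r$ is proper, closed and convex. The norm matters in high dimension: a loss built from dense bounded features has dimension-free constants in the $\ell_1/\ell_\infty$ pair, while its Euclidean constants grow with $d$.

Several methods exploit this by drawing new samples at every iteration. Xie et al. (2025) obtain sample complexities $\varepsilon^{-4}$ and $\varepsilon^{-3}$ in $\ell_1$ geometry, with polylogarithmic dependence on $d$. Anonymous (2027), our starting point, obtains these orders, up to logarithms, with an Armijo search that needs no problem constants. Its analysis shows that one batch can safely choose a direction and also test the stepsizes along it. We ask when the batch can be kept for good.

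Keeping it is sample average approximation, for which general guarantees depend polynomially on $d$, even in $\ell_1$ geometry (Shapiro & Nemirovski, 2005; Davis & Drusvyatskiy, 2018). The exceptions known to us require one of three additional hypotheses:

- generalized linear structure (Mei et al., 2018; Foster et al., 2018);
- strong convexity, possibly from a regularizer (Shalev-Shwartz et al., 2009; Liu & Tong, 2024);
- Lipschitz continuity in a weaker norm, in which the feasible set has small metric entropy (Oliveira & Thompson, 2023).

In the other direction, Feldman (2016) proves that Lipschitz convex losses require $\Omega(d)$ samples in every $\ell_p$ geometry. For losses that are smooth on the whole space, we are not aware of a criterion that separates good norms from bad ones.

We show that the criterion is approximability of the unit ball by a polytope with few vertices.

- **Characterization.** Theorems 1 and 3 bound the required batch size from above and below in an arbitrary norm. Theorem 4 concludes that, at polylogarithmic sample sizes, polytope approximability is equivalent to each of three properties: uniform convergence of gradients, stationarity of batch minimizers, and learnability by any estimator.
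- **Sample complexity.** In every norm that meets the criterion, a problem-parameter-free linesearch on one batch needs $\varepsilon^{-2}\,\mathrm{polylog}(d)$ samples on bounded problems. The proximal term need not be strongly convex, so $\ell_1$ itself is covered.
- **Sharpness.** The uniform bound is exact for $\ell_1$, and neither power of $\nu$ can be improved. We also construct a norm whose dual has no larger Euclidean subspaces than $\ell_\infty^d$, yet which needs polynomially large batches.

The upper bound starts from Maurey's sampling argument (Pisier, 1981). A related use of smoothness appears in grid approximation over the simplex (de Klerk et al., 2008). We combine it with information-theoretic chaining (Asadi et al., 2018) and the entropy telescoping used in correlation rounding (Raghavendra & Tan, 2012). The lower bound starts from the random maxima of Feldman (2016) and smooths them in the manner of Nesterov (2005). Its main new step is to show that failure of polytope approximation makes this smoothing possible at logarithmic cost.

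**Organization.** Section 2 fixes assumptions and notation. Section 3 gives the method and the upper bounds, Section 4 the converse, and Section 5 the examples. The appendices contain the remaining proofs.

## 2 PRELIMINARIES

Let $d\ge2$, and let $\|\cdot\|$ be any norm on $\mathbb R^d$, with unit ball $B$ and dual norm $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The stationarity residual is

$$\operatorname{res}(x):=\inf\{\|\nabla f(x)+u\|_*:u\in\partial r(x)\}.$$

For an i.i.d. batch $\xi_1,\dots,\xi_n$, put $\widehat f=n^{-1}\sum_iF(\cdot,\xi_i)$ and $\widehat\Phi=\widehat f+r$. The initial point $x_0\in\operatorname{dom}r$ is deterministic.

**Assumption 1** (Samplewise smoothness). *Almost surely, $F(\cdot,\xi)$ is differentiable on $\mathbb R^d$ and its gradient satisfies*

$$\|G(x,\xi)-G(y,\xi)\|_*\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^d.$$

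*The function $f$ is finite, $\nabla f=\mathbb EG(\cdot,\xi)$, and $\mathbb E\|G(x_0,\xi)-\nabla f(x_0)\|_*^2\le\sigma^2$.*

**Assumption 2** (Bounded sublevel set). *The gap $\Delta:=\Phi(x_0)-\inf\Phi$ is finite. For a deterministic $R$, almost surely $\{\widehat\Phi\le\widehat\Phi(x_0)\}\subseteq x_0+RB$.*

Assumption 2 holds when $\operatorname{dom}r$ is bounded. It also holds for nonnegative losses with $x_0=0$, $r=\lambda\|\cdot\|$ and $F(0,\xi)\le\lambda R$. The central quantity is

$$D_n:=\sup_{x\in x_0+RB}\|\nabla\widehat f(x)-\nabla f(x)\|_*.$$

Call a finite symmetric set $A\subseteq B$ an *$a$-approximation* if $B\subseteq a\operatorname{conv}A$. Define the *polytope index* $\nu$ and a companion constant $\kappa$ by

$$\nu:=\min\{T\in\mathbb N:\text{some }\sqrt T\text{-approximation has at most }e^T\text{ points}\},$$

$$\kappa:=\inf\{a^2\log|A|:A\text{ is an }a\text{-approximation}\}.$$

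Since $a\ge1$ and $|A|\ge2d$, we have

$$\log(2d)\le\nu\le\lceil\kappa\rceil,\qquad \kappa\le\nu^2.\tag{2}$$

## 3 PROXIMAL LINESEARCH WITH A SINGLE BATCH

Algorithm 1 is the minibatch method of Anonymous (2027) with the sampling moved outside the loop. The stepsize is reset at every iteration, and the proximal term is the square of an arbitrary norm. The subproblem is closed and coercive, and any measurable choice of minimizer is allowed.

**Algorithm 1** Single-batch proximal linesearch

> **Input:** $x_0$, $s>0$, $\alpha,\beta\in(0,1)$, and integers $n,K\ge1$.
>
> Draw $\xi_1,\dots,\xi_n$ once. For $k=0,\dots,K-1$:
>
> 1. For $t=s,\beta s,\beta^2s,\dots$, compute $z\in\arg\min_u\{\langle\nabla\widehat f(x_k),u\rangle+r(x_k+u)+\|u\|^2/(2t)\}$.
> 2. At the first $t$ with $\widehat\Phi(x_k+z)\le\widehat\Phi(x_k)-\alpha\|z\|^2/t$, set $t_k=t$, $z_k=z$ and $x_{k+1}=x_k+z$.
>
> **Return** $x_{\rm out}=x_{k+1}$ for an index $k$ minimizing $\|z_k\|^2/t_k$.

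### 3.1 Uniform accuracy of the batch gradient

**Theorem 1** (Upper bound in every norm). *Under Assumption 1, for all $n\ge1$ and $R>0$,*

$$\mathbb ED_n^2\le e_n^2:=\frac{C\kappa}{n}\Big(\sigma^2+L^2R^2\log\big(2\min\{n,d\}\big)\Big).\tag{3}$$

A net of $B$ has exponentially many points, so the usual covering argument cannot give (3). Instead, we write $x\in B$ as the mean of a random vertex of $aA$ and average $m$ independent draws. This average may be far from $x$ in norm. Nevertheless, each fixed directional derivative of a smooth function changes by only $\mathcal O(a/\sqrt m)$ in $L^2$. Appendix A chains these approximations.

**Remark 1.** Smoothness on $\operatorname{dom}r$ alone is not enough, as an adaptation of Feldman (2016) shows. Take $e^{cd}$ sign vectors $s_j$ with pairwise inner products at most $d/2$. On $[-1/d,1/d]^d$, at most one of the functions $(\langle s_j,x\rangle-3/4)_+^2$ is nonzero. Their sum with independent random signs is therefore $2$-smooth in $\ell_1$ on this box. Its expected uniform gradient error there is at least $c$ for $n\le d$.

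### 3.2 Convergence rate and sample complexity

**Theorem 2** (Stationarity). *Let Assumptions 1 and 2 hold, and put $\underline t=\min\{s,2\beta(1-\alpha)/L\}$. Every backtracking loop stops with $t_k\ge\underline t$, and*

$$\mathbb E\operatorname{res}(x_{\rm out})^2\le\frac{4(L^2s+1/\underline t)(\Delta+Re_n)}{\alpha K}+2e_n^2.\tag{4}$$

Making each term of (4) at most $\varepsilon^2/2$ gives the sample count.

**Corollary 1.** *Algorithm 1 attains $\mathbb E\operatorname{res}(x_{\rm out})^2\le\varepsilon^2$ with $K=\mathcal O(\varepsilon^{-2})$ iterations and a total of*

$$n=\big\lceil C\kappa(\sigma^2+L^2R^2\log d)/\varepsilon^2\big\rceil$$

*independent samples.*

The choice $n=K$ uses no problem constants and gives the rate $\mathcal O(\kappa\log d/K)$. The order $\varepsilon^{-2}$ is already necessary for a one-dimensional quadratic with a noisy linear term.

The saving is in independent samples, since Algorithm 1 makes $nK$ gradient evaluations. Theorem 1 does not depend on the algorithm, so any cheaper finite-sum solver may be run on the stored batch instead.

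## 4 A CONVERSE FOR EVERY NORM

**Theorem 3** (Lower bound in every norm). *There are absolute constants $C_0$ and $c\in(0,1)$ with the following property. Let $\nu\ge C_0\log d$, $n\ge1$, $L,R>0$ and $x_0=0$, and set*

$$\varepsilon_n:=\frac{cLR}{\log d}\min\Big\{1,\sqrt{\nu/n}\Big\}.$$

*There is a finite family of $L$-smooth losses, with gradients that vanish at $0$ and are bounded by $LR$ everywhere, for which both statements below hold.*

*(i) For some distribution on the family and some convex $r$ with domain $RB$, with probability at least $1/2$ every minimizer $x$ of $\widehat\Phi$ has $\operatorname{res}(x)\ge\varepsilon_n$. On this event $D_n\ge\varepsilon_n$.*

*(ii) Let $r$ be the indicator of $RB$. For every randomized estimator $\widehat x\in RB$ with full access to $n$ sampled losses, some distribution on the family gives $\mathbb E\Phi(\widehat x)-\inf\Phi\ge R\varepsilon_n$.*

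The proof, in Appendix B, extracts $e^{c\nu}$ unit functionals such that each direction in $B$ is nearly annihilated by all but $d$ of them. The standard bound for entropy smoothing of their maximum has order $\nu$, which would make the lower bound useless. We add a second regularizer to handle the $d$ exceptional functionals. This reduces the smoothness constant to $\mathcal O(\log d)$.

**Theorem 4** (Characterization). *For each $d\ge2$, fix a norm on $\mathbb R^d$. Consider all instances of Assumption 1 with $L=R=1$, $\sigma\le1$, $x_0=0$ and $\operatorname{dom}r\subseteq B$. The following are equivalent, where all polynomials are independent of $d$ and of the instance.*

*(a) The index $\nu$ is bounded by a polynomial in $\log d$.*

*(b) $\mathbb ED_n^2\le\mathrm{poly}(\log d)/n$ for all $n$.*

*(c) For each $\varepsilon\in(0,1)$, some batch size $n(d,\varepsilon)\le\mathrm{poly}(\log d,1/\varepsilon)$ ensures, with probability at least $2/3$, that all minimizers of $\widehat\Phi$ have residual at most $\varepsilon$.*

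*(d) For each $\varepsilon\in(0,1)$, some estimator attains expected optimality gap at most $\varepsilon$ from $\mathrm{poly}(\log d,1/\varepsilon)$ samples.*

*Proof.* Theorem 1 and (2) show that (a) implies (b). A minimizer of $\widehat\Phi$ has residual at most $D_n$ and optimality gap at most $2D_n$, so (b) implies (c) and (d).

Now assume (c) or (d), and take $\varepsilon=c/(2\log d)$ with $c$ from Theorem 3. If $\nu\ge C_0\log d$, every $n\le\nu$ has $\varepsilon_n=2\varepsilon$ and is ruled out by that theorem. Hence $\nu\le\max\{C_0\log d,n(d,\varepsilon)\}$, which gives (a). ∎

Condition (a) says that, up to a polylogarithmic factor,

$$\|x\|\approx\min\{\|y\|_1:x=My\}$$

for a matrix $M$ with $\exp(\mathrm{polylog}\,d)$ columns. In this sense $\ell_1$ geometry, possibly after a linear overparametrization, is the only geometry in which a small batch can replace the expectation. The implication from (d) to (b) also shows that if any estimator is dimension-insensitive at some polynomial rate, then plain sample averaging is dimension-insensitive at the rate $n^{-1/2}$.

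## 5 GEOMETRY SPECIALIZATIONS AND SHARPNESS

### 5.1 The $\ell_1$ and near-$\ell_1$ geometries

For $\ell_p$ with conjugate exponent $p^*$, the signed coordinate vectors give $\kappa\le d^{2/p^*}\log(2d)$. Thus $\kappa=\mathcal O(\log d)$ both for $p=1$ and for the choice $p=1+1/(2\log d)$ of Anonymous (2027). Under Assumptions 1 and 2, Corollary 1 replaces the sample counts $\mathcal O((\log d)^2\varepsilon^{-4})$ and $\widetilde{\mathcal O}((\log d)^{3/2}\varepsilon^{-3})$ of that paper by $\mathcal O((\log d)^2\varepsilon^{-2})$.

The extra logarithm in (3) is necessary.

**Proposition 1** (Exact rate for $\ell_1$). *For the $\ell_1$ norm, $d\ge C$ and $n\ge\log^2d$, the supremum of $\mathbb ED_n$ over instances of Assumption 1 with $\sigma\le LR$ equals, up to absolute constants,*

$$LR\sqrt{\frac{\log d\,\cdot\,\log\min\{n,d\}}{n}}.$$

### 5.2 Both powers of the index occur

In Euclidean space, split the coordinates into at most $m=\lceil\sqrt d\rceil$ blocks of size at most $m$. Symmetric $1/2$-nets of the block spheres form a $2\sqrt m$-approximation with at most $2m5^m$ points. Hence $\nu\le C\sqrt d$.

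On the other hand, place $e^{cd}$ disjoint radial bumps of constant width at points of the unit sphere, and give them independent random signs. Then $\mathbb ED_n\ge cLR\sqrt{d/n}$ for $n\ge d$. The Euclidean batch size is therefore at least of order $\nu^2\varepsilon^{-2}$.

The next norm attains the other end. It also rules out a natural alternative criterion. The exponent $2/p^*$ above is the one that governs nearly Euclidean subspaces of $\ell_{p^*}^d$ for $p\le2$ (Figiel et al., 1977), so one might expect such subspaces of the dual to be the only obstruction.

**Proposition 2.** *For all large $d$ there is a norm on $\mathbb R^d$ with $\nu$ and $\kappa$ both of order $d^{1/5}$, such that every centered Gaussian vector $Z$ satisfies*

$$\mathbb E\|Z\|_*\le C\sqrt{\log d}\ \sup_{x\in B}\big(\mathbb E\langle Z,x\rangle^2\big)^{1/2}.\tag{5}$$

By (5), a subspace of the dual that is $2$-isomorphic to a Euclidean space has dimension $\mathcal O(\log d)$, just as for $\ell_\infty^d$. Yet Theorems 1 and 3 show that the required batch size is $d^{1/5}\varepsilon^{-2}$ for small $\varepsilon$, up to powers of $\log d$.

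## 6 CONCLUSION

A polylogarithmic batch can replace a smooth nonconvex expectation precisely when the unit ball is close to a polytope with quasi-polynomially many vertices. In those geometries, a proximal linesearch that never resamples attains the optimal sample order $\varepsilon^{-2}$.

The results have three limits. They require a bounded region and smoothness beyond the feasible set. The converse concerns uniform accuracy, batch minimizers and optimality gaps, so it does not exclude dimension-insensitive stationarity guarantees for methods that resample. Finally, $\nu$ determines the batch size only up to a square, and Section 5.2 shows that an exact formula would need a finer invariant.

## A PROOFS OF THE UPPER BOUNDS

In A.1 and A.2, translate and rescale so that $x_0=0$ and $L=R=1$. Fix an $a$-approximation $A$ with $a^2\log|A|\le2\kappa$. For each $x\in B$, fix a probability measure $\pi_x$ on $aA$ with mean $x$. For a random Euclidean vector, write $\|Y\|_{L^2}=(\mathbb E\|Y\|_2^2)^{1/2}$.

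### A.1 Sampling vertices preserves directional derivatives

**Lemma 1.** *Let $F$ have a $1$-Lipschitz gradient with $\nabla F(0)=0$. Let $x,w\in B$ and $m\ge a^2$. Let $X$ and $W$ be independent averages of $m$ independent draws from $\pi_x$ and $\pi_w$, respectively. Then*

$$\big\|\langle\nabla F(X),W\rangle-\langle\nabla F(x),w\rangle\big\|_{L^2}\le13a/\sqrt m.$$

*Proof.* Fix $v\in B$ and $\eta>0$, and put $h(y)=(F(y+\eta v)-F(y))/\eta$. Smoothness of $F$ shows that $h$ is $1$-Lipschitz, that $\nabla h$ is $(2/\eta)$-Lipschitz, and that $|h(y)-\langle\nabla F(y),v\rangle|\le\eta/2$.

Write $X=m^{-1}\sum_lz_l$, and pass from $x$ to $X$ by adding the increments $(z_l-x)/m$ one at a time. Each is conditionally centered and has norm at most $2a/m$. The linear Taylor terms vanish in expectation, so

$$|\mathbb Eh(X)-h(x)|\le m\cdot\frac1\eta\Big(\frac{2a}m\Big)^2=\frac{4a^2}{\eta m}.$$

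Replacing one $z_l$ changes $h(X)$ by at most $2a/m$. The Efron–Stein inequality gives $\operatorname{Var}h(X)\le2a^2/m$. Taking $\eta=2a/\sqrt m$, we obtain

$$\|\langle\nabla F(X)-\nabla F(x),v\rangle\|_{L^2}\le\eta+\frac{4a^2}{\eta m}+\frac{\sqrt2a}{\sqrt m}\le\frac{6a}{\sqrt m}.\tag{6}$$

Since $\|\nabla F(x)\|_*\le1$ and $m\ge a^2$, (6) implies $\|\langle\nabla F(X),z\rangle\|_{L^2}\le7a$ for every fixed $z\in aA$. By independence of $X$ and $W$,

$$\mathbb E\langle\nabla F(X),W-w\rangle^2\le\frac1m\sum_z\pi_w(z)\,\mathbb E\langle\nabla F(X),z\rangle^2\le\frac{49a^2}m.$$

Combine this with (6) for $v=w$. ∎

### A.2 Chaining

We use the strong functional representation lemma (Li & El Gamal, 2018, Theorem 1) in the following form. For finitely valued $U,U'$, there are a random variable $Z$ independent of $U$ and a function $g$ such that $Y=g(U,Z)$ satisfies

$$(U,Y)\overset{\rm law}=(U,U'),\qquad H(Y\mid Z)\le C\big(I(U;U')+1\big).\tag{7}$$

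Here $H$ and $I$ denote entropy and mutual information.

**Lemma 2.** *Let $\epsilon$ be uniform on $\{\pm1\}^n$ and independent of $Z$. Every finitely valued random vector $Y\in\mathbb R^n$ satisfies*

$$\mathbb E\langle\epsilon,Y\rangle\le\|Y\|_{L^2}\sqrt{2H(Y\mid Z)}.$$

*Proof.* Let $p(\cdot\mid Z)$ be the conditional law of $Y$. For $\lambda>0$, Jensen's inequality gives

$$\mathbb E\Big[\lambda\langle\epsilon,Y\rangle-\tfrac{\lambda^2}2\|Y\|_2^2+\log p(Y\mid Z)\Big]\le\log\mathbb E\sum_yp(y\mid Z)e^{\lambda\langle\epsilon,y\rangle-\lambda^2\|y\|_2^2/2}\le0.$$

Optimize over $\lambda$. ∎

**Lemma 3.** *Let $F_1,\dots,F_n$ satisfy the hypotheses on $F$ in Lemma 1, and put $\tau(x,w)=n^{-1/2}(\langle\nabla F_i(x),w\rangle)_{i\le n}$. Then*

$$\mathbb E\max_{x,w\in B}\langle\epsilon,\tau(x,w)\rangle\le C\sqrt{\kappa\log(2\min\{n,d\})}.$$

*Proof.* Let $(x,w)$ be a maximizer, chosen as a function of $\epsilon$, and put $\tau^\star=\tau(x,w)$. Note that $\|\tau^\star\|_2\le1$. Given $\epsilon$, draw i.i.d. pairs $\zeta_1,\zeta_2,\dots$ from $\pi_x\otimes\pi_w$. Let $U_m$ be the value of $\tau$ at the average of the first $m$ pairs, and $U'_m$ its value at the average of the next $m$.

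Set $m_j=2^j\lceil a^2\rceil$ and $\delta_j=2^{-j/2}$ for $j\ge0$. Lemma 1, applied conditionally to each coordinate, shows that $U_{m_j}$ and $U'_{m_j}$ are both within $13\delta_j$ of $\tau^\star$ in $L^2$.

Let $H_m$ be the unconditional entropy of $(\zeta_1,\dots,\zeta_m)$. Exchangeability and data processing give

$$I_j:=I(U_{m_j};U'_{m_j})\le2H_{m_j}-H_{m_{j+1}}.$$

These bounds telescope. Since $H_m\le2m\log|A|$,

$$\sum_{j\ge0}\delta_j^2I_j\le2\lceil a^2\rceil\sum_{j\ge0}\Big(\frac{H_{m_j}}{m_j}-\frac{H_{m_{j+1}}}{m_{j+1}}\Big)\le4\lceil a^2\rceil\log|A|\le16\kappa.\tag{8}$$

Let $J=\lceil2\log_2\min\{n,d\}\rceil$. For each $j\le J$, apply (7) to $(U_{m_j},U'_{m_j})$. Take the auxiliary variables $Z_j$ independent of each other and of $(\epsilon,\zeta)$, and put $Z=(Z_j)_{j\le J}$. The resulting vectors $Y_j$ satisfy

$$\|Y_j-\tau^\star\|_{L^2}\le39\delta_j,\qquad h_j:=H(Y_j\mid Z)\le C(I_j+1).$$

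Apply Lemma 2 to $Y_0$ and to each difference $Y_j-Y_{j-1}$, whose conditional entropy is at most $h_j+h_{j-1}$. Cauchy–Schwarz and (8) give

$$\mathbb E\langle\epsilon,Y_J\rangle\le C\sum_{j\le J}\delta_j\sqrt{h_j}\le C\sqrt{(J+1)\kappa}.$$

If $n\le d$, the remainder satisfies $\mathbb E\langle\epsilon,\tau^\star-Y_J\rangle\le39\sqrt n\,\delta_J\le39$, and we are done.

If $n>d$, continue the chain. For $j>J$, round $x$ and $w$ to a $\delta_j$-net of $B$ of size at most $(3/\delta_j)^d$, and let $Y_j$ be the value of $\tau$ at the rounded pair. Then $\|Y_j-\tau^\star\|_2\le2\delta_j$ and $h_j\le2d\log(3/\delta_j)$. Since $\delta_J\le1/d$, we have $\sum_{j>J}\delta_j\sqrt{h_j}\le C$. The same chaining bound, now summed over all $j$, completes the proof. ∎

*Proof of Theorem 1.* Put $N_i=G(0,\xi_i)-\nabla f(0)$ and $F_i(x)=F(x,\xi_i)-\langle G(0,\xi_i),x\rangle$. Then $D_n\le D'+D''$, where

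$$D'=\Big\|\frac1n\sum_iN_i\Big\|_*,\qquad D''=\sup_{x\in B}\Big\|\frac1n\sum_i\big(\nabla F_i(x)-\mathbb E\nabla F_i(x)\big)\Big\|_*.$$

We have $\|u\|_*\le a\max_{z\in A}\langle u,z\rangle$. Symmetrization and the maximal inequality for sub-Gaussian variables therefore give

$$\mathbb E(D')^2\le\frac{Ca^2\log|A|}{n^2}\sum_i\mathbb E\|N_i\|_*^2\le\frac{C\kappa\sigma^2}n.$$

Symmetrization and Lemma 3 give $\mathbb ED''\le C\sqrt{\kappa\log(2\min\{n,d\})/n}$. Replacing one sample changes $D''$ by at most $2/n$, so $\operatorname{Var}D''\le2/n$. Adding the bounds and undoing the scaling proves (3). ∎

### A.3 Descent and residual transfer

*Proof of Theorem 2.* Let $g=\nabla\widehat f(x_k)$, and let $z$ solve the subproblem at stepsize $t$. Its optimality condition provides a vector $u$ with

$$\|u\|_*=\|z\|,\qquad\langle u,z\rangle=\|z\|^2,\qquad-g-u/t\in\partial r(x_k+z).$$

Convexity of $r$ and smoothness of $\widehat f$ yield

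$$\widehat\Phi(x_k+z)-\widehat\Phi(x_k)\le-(1/t-L/2)\|z\|^2.$$

Every $t\le2(1-\alpha)/L$ is thus accepted, so $t_k\ge\underline t$.

The values $\widehat\Phi(x_k)$ do not increase, so all iterates lie in $x_0+RB$. On this ball $\widehat f-f$ is $D_n$-Lipschitz. Summing the acceptance tests gives

$$\alpha\sum_{k<K}\|z_k\|^2/t_k\le\widehat\Phi(x_0)-\widehat\Phi(x_K)\le\Delta+RD_n.$$

The optimality condition also gives $\operatorname{res}(x_{k+1})\le(L+1/t_k)\|z_k\|+D_n$. Hence

$$\operatorname{res}(x_{k+1})^2\le4(L^2s+1/\underline t)\|z_k\|^2/t_k+2D_n^2.$$

Choose the returned index, take expectations, and apply Theorem 1. ∎

## B PROOF OF THE CONVERSE

Put $T=\nu-1$ and $M=\lfloor e^{T/5}\rfloor$. By choosing $C_0$ large, we may assume that $T/\log d$ exceeds any fixed constant. In particular, $3/\sqrt T\le1/20$.

We use a standard consequence of binomial tail estimates. If $Z$ is the largest of $Q\ge2$ independent averages of $n$ independent uniform signs, then

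$$\mathbb EZ\ge c\min\{1,\sqrt{\log Q/n}\}.\tag{9}$$

Once $Q\ge C$, the variable $Z$ itself exceeds the right side of (9) with probability at least $1/2$.

### B.1 Functionals that are rarely large together

**Lemma 4.** *There are $x_j,g_j\in\mathbb R^d$, $1\le j\le M$, such that:*

*(i) $\|x_j\|=\|g_j\|_*=\langle g_j,x_j\rangle=1$;*

*(ii) $|\langle g_j,x_l\rangle|\le3/\sqrt T$ for $j\ne l$;*

*(iii) for every $z\in B$, the set $E(z):=\{j:|\langle g_j,z\rangle|>3/\sqrt T\}$ has at most $d$ elements.*

*Proof.* Let $\mathcal N\subset B$ be a $T^{-1/2}$-net of $B$, and let $\mathcal S$ be a $T^{-1/2}$-net of the dual unit sphere, contained in that sphere. Both can be chosen of size at most $(3\sqrt T)^d$. Say that $z\in\mathcal N$ *hits* $g\in\mathcal S$ if $|\langle g,z\rangle|>2/\sqrt T$. Let $\omega$ be the value of the zero-sum game in which the player choosing $z$ maximizes the probability of a hit.

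Draw $K=\lfloor e^T/2\rfloor$ points from that player's optimal strategy. If $K\omega>\log|\mathcal S|$, a union bound shows that some outcome hits every element of $\mathcal S$. Let $A$ consist of these points and their negatives. Then $\max_{z\in A}\langle g,z\rangle\ge T^{-1/2}$ for every unit functional $g$, so $B\subseteq\sqrt T\operatorname{conv}A$. Since $|A|\le e^T$, this contradicts $T<\nu$. Therefore

$$\omega\le d\log(3\sqrt T)/K\le e^{-T/2}.$$

By the minimax theorem, there is a probability measure $\mu$ on $\mathcal S$ such that each $z\in\mathcal N$ hits a set of measure at most $e^{-T/2}$. Draw $g_1,\dots,g_M$ independently from $\mu$. Choose $x_j$ as a function of $g_j$ so that (i) holds.

If $|\langle g,z\rangle|>3/\sqrt T$ for some $z\in B$, then the net point nearest to $z$ hits $g$. By independence, (ii) fails with probability at most $M^2e^{-T/2}\le e^{-T/10}$. Property (iii) fails with probability at most

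$$|\mathcal N|\,(Me^{-T/2})^d\le(3\sqrt T\,e^{-3T/10})^d.$$

The two probabilities sum to less than one. ∎

### B.2 Smoothing their maxima

For $V\subseteq\{1,\dots,M\}$, put $m_V(x)=\max_{j\in V\cup\{0\}}\langle g_j,x\rangle$, where $g_0=0$.

**Lemma 5.** *There is a smooth, convex, $1$-Lipschitz function $\Psi_V$ on $\mathbb R^d$ such that $|\Psi_V-m_V|\le1/20$ and $\nabla\Psi_V$ is $(C\log d)$-Lipschitz.*

*Proof.* On $[0,1]$ define

$$\rho(w)=\frac{w\log w}{\log(M+1)}+\frac{(w+1/d)\log(1+dw)-w}{\log(2d)}.$$

Let $\delta=1/20$, and set

$$\Psi_V(x)=\max_w\sum_j\big(w_j\langle g_j,x\rangle-\delta\rho(w_j)\big),$$

where $w$ ranges over probability vectors on $V\cup\{0\}$.

Summed over $j$, the first term of $\rho$ lies in $[-1,0]$. The numerator of the second term lies between $0$ and $w\log(1+d)$, so its sum lies in $[0,1]$. Hence $|\Psi_V-m_V|\le\delta$.

The function $\rho$ is strictly convex and $\rho'(0+)=-\infty$. The maximizer is therefore unique and positive, and it depends smoothly on $x$ by the implicit function theorem. The gradient $\nabla\Psi_V=\sum_jw_jg_j$ has dual norm at most one.

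At the maximizer, $\langle g_j,x\rangle-\delta\rho'(w_j)$ does not depend on $j$. Differentiate this relation together with $\sum_jw_j=1$. With $b_j=1/\rho''(w_j)$, this gives

$$0\le\delta\,\nabla^2\Psi_V(x)[z,z]=\sum_jb_j\langle g_j,z\rangle^2-\frac{(\sum_jb_j\langle g_j,z\rangle)^2}{\sum_jb_j}.$$

Each term of $\rho$ supplies one bound on $b_j$:

$$b_j\le w_j\log(M+1),\qquad b_j\le(w_j+1/d)\log(2d).$$

Fix $z\in B$. Use the first bound outside $E(z)$ and the second on $E(z)$. Lemma 4(iii) yields

$$\sum_jb_j\langle g_j,z\rangle^2\le\frac{9\log(M+1)}T+\Big(1+\frac{|E(z)|}d\Big)\log(2d)\le2+2\log(2d).$$

The Hessian is positive semidefinite, so this bound on its quadratic form also bounds its operator norm from $\|\cdot\|$ to $\|\cdot\|_*$. ∎

### B.3 The hard instances

*Proof of Theorem 3.* The substitution $F\mapsto LR^2F(\cdot/R)$ reduces the claim to $L=R=1$. Fix a smooth nondecreasing $\phi$ with $\phi=0$ on $(-\infty,1/4]$, $\phi=1$ on $[3/4,\infty)$, and $\phi'\le4$. Put $H_V=\phi\circ\Psi_V$.

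By Lemma 5, $H_V$ is $4$-Lipschitz and $\Lambda$-smooth for some $\Lambda=C\log d\ge4$. It vanishes near $0$. Lemma 4(i)–(ii) gives

$$H_V(x_j)=\mathbf 1\{j\in V\}.\tag{10}$$

If $x\in B$ and $j\notin E(x)$, adding $j$ to $V$ changes $m_V(x)$ by at most $1/20$, and hence changes $\Psi_V(x)$ by at most $3/20$. Thus

$$|H_{V\cup\{j\}}(x)-H_{V\setminus\{j\}}(x)|\le3/5.\tag{11}$$

Let $P_0$ be the uniform law on subsets $V$, and let $\overline H=\mathbb E_{P_0}H_V$. The losses

$$F(x,V)=\frac{\overline H(x)-H_V(x)}{2\Lambda}$$

have the regularity stated in the theorem.

*(i)* Under $P_0$ we have $f=0$. By (10), the numbers $-4\Lambda\widehat f(x_j)$ are $M$ independent averages of $n$ uniform signs. With probability at least $1/2$, one of them exceeds $\theta_0=c\min\{1,\sqrt{T/n}\}$.

Let $\lambda=\theta_0/(8\Lambda)$. Set $r=\lambda\|\cdot\|$ on $B$ and $r=+\infty$ elsewhere. On the event above, $\min\widehat\Phi<0=\widehat\Phi(0)$, so every minimizer $x$ is nonzero. Each $u\in\partial r(x)$ satisfies $\langle u,x\rangle\ge r(x)-r(0)=\lambda\|x\|$, so $\operatorname{res}(x)\ge\lambda$. Finally, $-\nabla\widehat f(x)\in\partial r(x)$ gives $D_n\ge\operatorname{res}(x)$.

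*(ii)* Put $\theta=\frac1{20}\min\{1,\sqrt{T/n}\}$. Let $P_j$ differ from $P_0$ only in that $j$ belongs to $V$ with probability $1/2+\theta$. Its population loss is

$$f_j(x)=-\frac\theta{2\Lambda}\,\mathbb E_{P_0}\big[H_{V\cup\{j\}}(x)-H_{V\setminus\{j\}}(x)\big].$$

By (10) and (11), $f_j(\widehat x)-f_j(x_j)\ge\theta/(5\Lambda)$ unless $j\in E(\widehat x)$.

Let $\bar p$ and $\bar q$ be the averages over $j$ of the probability of the event $j\in E(\widehat x)$, under $P_j^n$ and under $P_0^n$ respectively. Lemma 4(iii) gives $\bar q\le d/M\le e^{-T/10}$. Also $\mathrm{KL}(P_j^n\|P_0^n)\le4n\theta^2\le T/100$. Data processing and joint convexity of relative entropy yield

$$\bar p\log(1/\bar q)\le T/100+\log2,$$

so $\bar p\le1/2$. For some $j$, the expected gap is therefore at least $\theta/(10\Lambda)$. ∎

## C PROOFS FOR THE SPECIALIZATIONS

### C.1 The exact rate for $\ell_1$

*Proof of Proposition 1.* The upper bound is Theorem 1. For the lower bound, take $L=R=1$, $x_0=0$ and $s=256$. For a small absolute constant $c_1$, set

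$$J=\max\{1,\lfloor c_1\log\min\{n,d\}\rfloor\},\qquad Q=\lfloor(d-1)^{1/J}/s\rfloor.$$

Then $Q\ge2$, $J\log Q\ge c\log d$, and $s^{J-1}\log Q\le n$.

Consider a tree of depth $J$ in which each internal vertex has $Q$ groups of $s$ children. We use variables $(y,z)$, where $y$ is indexed by the leaves and $z$ is a scalar. They occupy at most $d$ coordinates. Let $u_jy$ list the sums of $y$ below the vertices of depth $j$, so that $\|u_jy\|_2\le\|y\|_1$.

The Gilbert–Varshamov bound gives codes $\mathcal C_j\subseteq\{1,\dots,Q\}^{s^{j-1}}$ with relative distance at least $1/4$ and $\log|\mathcal C_j|\ge cs^{j-1}\log Q$. A word $\omega\in\mathcal C_1\times\dots\times\mathcal C_j$ determines vertex sets $S_0,\dots,S_j$. The set $S_0$ contains only the root. The letters of $\omega_i$ select one group of children for each vertex of $S_{i-1}$, in a fixed order, and $S_i$ is the union of these groups. Put $p_i=s^{-i}\mathbf 1_{S_i}$ and $\rho_j=16^{-j}$, and define

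$$N_\omega(y)^2=\sum_{i=1}^j4^{i-j}\|u_iy-p_i\|_2^2,\qquad b_\omega(y)=\rho_j\,\psi\big(N_\omega(y)^2/\rho_j^2\big).$$

Here $\psi$ is a fixed smooth function equal to $1$ on $[0,1/64]$ and to $0$ on $[1/16,\infty)$. In $\ell_1$ geometry, the first and second derivatives of $b_\omega$ are bounded by $C$ and $C/\rho_j$.

If two words differ only in their last codeword, their vectors $p_j$ are at distance at least $\rho_j/\sqrt2$, so their bumps have disjoint supports. If $\omega'$ extends $\omega$ by one codeword, then $N_\omega\le2N_{\omega'}\le\rho_j/32$ on the support of $b_{\omega'}$, so $b_\omega$ is locally constant there. Thus the words whose supports contain a given $y$ form a chain, and only the longest can have a nonzero derivative at $y$.

Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(z)=z$ on $[-1/2,1/2]$. For independent uniform signs $\xi_\omega$, let

$$F(y,z,\xi)=c_2\sum_{j=1}^J\ \sum_{|\omega|=j}\xi_\omega\,b_\omega(y)\,\rho_j\chi(z/\rho_j).$$

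At each point, the $yy$ and $yz$ derivatives have at most one nonzero summand. So does the $zz$ derivative, because $\chi''(z/\rho_j)\ne0$ for at most one $j$. Each such summand is bounded by $Cc_2$. For small $c_2$, Assumption 1 therefore holds with $f=0$. All bumps vanish near $y=0$, so $\sigma=0$.

For a word of length $J$, the point $y=p_J$ has $\|y\|_1=1$ and $u_iy=p_i$ for every $i$. Writing $\bar\xi$ for batch averages, we get

$$\partial_z\widehat f(p_J,0)=c_2\sum_{j=1}^J\rho_j\,\bar\xi_{\omega_1\dots\omega_j}.$$

Choose $\omega_1,\omega_2,\dots$ successively, each maximizing its own term. The levels are independent, so (9) gives

$$\mathbb ED_n\ge c\sum_{j=1}^J\rho_j\sqrt{\frac{s^{j-1}\log Q}n}\ge cJ\sqrt{\frac{\log Q}n}\ge c\sqrt{\frac{J\log d}n}.\qquad∎$$

### C.2 A large index without large Euclidean subspaces of the dual

*Proof of Proposition 2.* Let $T=\lfloor(d/8)^{1/5}\rfloor$ and $M=\lceil e^T\rceil$. Hoeffding's inequality and a union bound give $s_1,\dots,s_M\in\{\pm1\}^d$ with $|\langle s_j,s_l\rangle|\le d/T^2$ for $j\ne l$. With $\mathbf e_i$ the coordinate vectors, put

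$$x_j=\sqrt T\,s_j/d,\qquad g_j=s_j/\sqrt T,\qquad B=\operatorname{conv}\{\pm\mathbf e_i,\pm x_j:i\le d,\ j\le M\}.$$

Counting vertices gives $\kappa\le\log(2d+2M)\le2T$.

Any $z\in B$ has the form $\sum_i\alpha_i\mathbf e_i+\sum_l\lambda_lx_l$ with $\sum|\alpha_i|+\sum|\lambda_l|\le1$. Then $|\langle g_j,z\rangle|\le T^{-1/2}+|\lambda_j|$, which exceeds $2/\sqrt T$ for at most $\sqrt T$ indices $j$. If $A\subseteq B$ has at most $e^{T/5}$ points, some $g_j$ is therefore at most $2/\sqrt T$ on all of $A$. Since $\langle g_j,x_j\rangle=1$, the set $A$ is not a $\sqrt{T/5}$-approximation. Thus $\nu>T/5$, and (2) shows that $\nu$ and $\kappa$ both have order $T$.

To prove (5), write $Z=u^\top\gamma$ with $\gamma$ standard Gaussian, and normalize so that $\|uz\|_2\le1$ on $B$. Then $\|u\|_{\rm F}^2=\sum_i\|u\mathbf e_i\|_2^2\le d$. Let $\mathcal J$ index the $T^2$ largest values of $\|ux_j\|_2$. By Gershgorin's theorem, the Gram matrix of $(s_j)_{j\in\mathcal J}$ has norm at most $2d$. Hence

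$$\sum_{j\in\mathcal J}\|ux_j\|_2^2\le\frac T{d^2}\cdot2d\,\|u\|_{\rm F}^2\le2T,$$

and so $\|ux_j\|_2^2\le2/T$ for $j\notin\mathcal J$.

The norm $\|Z\|_*$ is the maximum of $\langle\gamma,uz\rangle$ over the vertices of $B$. Apply the Gaussian maximal inequality separately to the vertices $\pm x_j$ with $j\notin\mathcal J$ and to all the others:

$$\mathbb E\|Z\|_*\le\sqrt{2/T}\,\sqrt{2\log(2M)}+\sqrt{2\log(2d+2T^2)}\le C\sqrt{\log d}.\qquad∎$$
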